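# Decentralized Frequency Control with Capacity Constraints: A Short Convergence Proof for Per-Node Power Balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the convergence theorem of Wang, Liu, Low, Zhao and Mei for decentralized frequency control with saturated commands. The setting is a linearized multi-area network with quadratic regulation costs. The capacity ranges are finite and contain the scheduled and the initial powers, and each area can cover its own constant load change. We prove that every closed-loop trajectory is bounded and converges to an optimal equilibrium, which is unique when every area has spare capacity in both directions. The original Lyapunov function adds a gap function to a weighted squared distance from a saddle point. We show that the second term can be dropped, together with the convex analysis that supports it. The first term decreases by a scalar computation, and the integrators are then treated one area at a time. The proof covers all positive control gains.

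## I. Introduction

An interconnected power system is operated as a collection of control areas. Under *per-node power balance*, an area must cover a load change from its own resources, so that frequencies and tie-line flows return to schedule. Wang, Liu, Low, Zhao and Mei [1] designed a controller for this task that uses only local signals and respects capacity limits at every instant. Their main result [1, Theorem 4] concerns a linearized network started within these limits. It states that the closed loop converges to a least-cost operating point whenever each area can cover its load change. Our purpose is to prove this more simply.

Convergence proofs for controllers of primal-dual type fall broadly into two families. The first measures the distance from an optimal point, e.g. [3]–[5]. It suits dynamics that are unconstrained, or whose velocity is cut off at the boundary of the feasible set. The recent per-node controller in [6] uses such a cutoff. The closed loop of [1] is different, because a saturated command drives a first-order lag.

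The second family follows Krasovskii and measures the speed of the state, e.g. [7], [8]. When a command is projected, the role of the squared speed is played by Fukushima's regularized gap function [9]; see [10] for gap functions as Lyapunov functions. Related storage functions underlie the theories of stable games [11] and $\delta$-passivity [12], [13].

The closest earlier work is the proof in [1] itself, whose method is also used in [2]. It combines the two families. It first identifies the equilibria with saddle points through strong duality. It then adds a small multiple of a squared distance to the gap function, and bounds the derivative using two theorems of [9], projection inequalities in two weighted norms, and a saddle-point inequality. Finally it recenters the function at a limit point to obtain convergence.

We keep the gap function and discard the distance term. That term serves to bound the trajectory and to single out one limit. Both tasks turn out to be elementary, because the gap function already bounds the network variables and each integrator sees only its own area. The resulting proof has the following features:

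1. *Energy function:* it involves no equilibrium and no small parameter, and its decrease follows from the sign of one scalar product.
2. *Integrators:* a shifted integrator cannot move outward once the commands of its area saturate. In an area without spare capacity, the integrator is monotone.
3. *Prerequisites:* the only results quoted are textbook facts about differential equations. The existence of an optimal point and of its multipliers is a conclusion.
4. *Scope:* all positive gains are allowed, whereas [1, Theorem 4] ties the generation and load gains to the time constants. A scheduled power may also lie on a capacity limit.

Section II describes the model. Section III presents the controller and the results. Section IV works through two examples, and Section V concludes. The appendices contain the complete proofs.

## II. Network Model

We use the model of [1]. The areas $N=\{0,\dots,n\}$ and $m$ tie lines form a connected, arbitrarily oriented graph with $(n+1)\times m$ incidence matrix $C$. Area $j$ has angle $\theta_j$, frequency $\omega_j$, generation $P^g_j$, controllable load $P^l_j$ and constant uncontrollable load $p_j$, all measured as deviations from schedule.

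As in [1], we work with the angle differences $\tilde\theta:=C^T\theta\in\operatorname{range}(C^T)$, which determine the angles relative to node $0$. With commands $u^g$ and $u^l$, the dynamics are

$$\dot{\tilde\theta}=C^T\omega, \tag{1a}$$

$$M\dot\omega=P^g-P^l-p-D\omega-CB\tilde\theta, \tag{1b}$$

$$T^g_j\dot P^g_j=-P^g_j+u^g_j-\omega_j/R_j, \tag{1c}$$

$$T^l_j\dot P^l_j=-P^l_j+u^l_j. \tag{1d}$$

The inertia, damping and line matrices $M,D,B$ are diagonal and positive definite, and $T^g_j,T^l_j,R_j>0$. The capacity constraints are

$$\underline P^g_j\le P^g_j\le\overline P^g_j,\qquad \underline P^l_j\le P^l_j\le\overline P^l_j,\qquad j\in N, \tag{2}$$

with finite limits. We assume that the schedule itself is admissible.

**A1:** $\underline P^g_j\le0\le\overline P^g_j$ and $\underline P^l_j\le0\le\overline P^l_j$ for all $j\in N$.

In [1] these inequalities are strict.

## III. Per-Node Power Balance

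### A. Control goals

The desired operating point solves the following problem in the variables $(\tilde\theta,\omega,P^g,P^l,u^g,u^l)$, where $\alpha_j,\beta_j>0$:

$$\text{PBO:}\qquad\min\ \frac12\sum_j\Big(\alpha_j(P^g_j)^2+\beta_j(P^l_j)^2+D_j\omega_j^2\Big) \tag{3a}$$

subject to (2) and

$$P^g-P^l-p=0, \tag{3b}$$

$$P^g-P^l-p-D\omega-CB\tilde\theta=0, \tag{3c}$$

$$u^g=P^g,\qquad u^l=P^l. \tag{3d}$$

The next assumption says that each area can cover its own load change.

**A2:** $\underline P^g_j-\overline P^l_j\le p_j\le\overline P^g_j-\underline P^l_j$ for all $j\in N$.

We say that area $j$ *has a margin* if both of its inequalities hold strictly.

### B. Decentralized controller

Write $[s]_a^b:=\min\{b,\max\{a,s\}\}$. The controller of [1] is

$$\dot\lambda_j=\gamma^\lambda_j\,(P^g_j-P^l_j-p_j), \tag{4a}$$

$$u^g_j=\Big[P^g_j-\gamma^g_j(\alpha_jP^g_j+\omega_j+\lambda_j)\Big]_{\underline P^g_j}^{\overline P^g_j}+\omega_j/R_j, \tag{4b}$$

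$$u^l_j=\Big[P^l_j-\gamma^l_j(\beta_jP^l_j-\omega_j-\lambda_j)\Big]_{\underline P^l_j}^{\overline P^l_j}. \tag{4c}$$

Throughout, the gains $\gamma^\lambda_j,\gamma^g_j,\gamma^l_j$ are arbitrary positive numbers.

### C. Closed-loop system

A load behaves like a generator once its sign is reversed. We therefore give area $j$ a set $I_j$ of two *units*, with the following data.

| Unit $i\in I_j$ | Injection $q_i$ | Range $[\underline q_i,\overline q_i]$ | $(a_i,\,T_i,\,\gamma_i)$ |
|---|---|---|---|
| generator | $P^g_j$ | $[\underline P^g_j,\ \overline P^g_j]$ | $(\alpha_j,\,T^g_j,\,\gamma^g_j)$ |
| load | $-P^l_j$ | $[-\overline P^l_j,\ -\underline P^l_j]$ | $(\beta_j,\,T^l_j,\,\gamma^l_j)$ |

Let $[\,\cdot\,]_i$ denote saturation to the range of unit $i$. For $j\in N$ and $i\in I_j$, put

$$\Delta_j:=\sum_{k\in I_j}q_k-p_j,\qquad z_i:=a_iq_i+\omega_j+\lambda_j,\qquad v_i:=[q_i-\gamma_iz_i]_i .$$

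With $\Gamma:=\operatorname{diag}(\gamma^\lambda_j)$, the closed loop (1), (4) becomes

$$\dot{\tilde\theta}=C^T\omega,\qquad M\dot\omega=\Delta-D\omega-CB\tilde\theta,\qquad\dot\lambda=\Gamma\Delta, \tag{5a}$$

$$T_i\dot q_i=v_i-q_i, \tag{5b}$$

and A2 reads $\sum_{i\in I_j}\underline q_i\le p_j\le\sum_{i\in I_j}\overline q_i$.

The state is $w:=(\tilde\theta,\omega,q,\lambda)$, with $\tilde\theta\in\operatorname{range}(C^T)$. The right-hand side of (5) is globally Lipschitz, so solutions are unique, continuously differentiable and defined for all time. Let $S$ be the closed set of states that satisfy (2).

### D. Optimality and uniqueness of equilibrium point

The equilibria are described by one scalar equation per area.

**Theorem 1.** Suppose A1 holds.

1. A state $w^*$ is an equilibrium of (5) if and only if $\tilde\theta^*=0$, $\omega^*=0$ and, for every $j\in N$,
$$q_i^*=[-\lambda_j^*/a_i]_i\quad(i\in I_j),\qquad\sum_{i\in I_j}[-\lambda^*_j/a_i]_i=p_j. \tag{6}$$
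2. Every equilibrium, with its commands (4b) and (4c), is optimal for PBO. The multipliers $\lambda^*$ for (3b) and $0$ for (3c) are dual optimal.
3. All equilibria have the same $q^*$. They have the same $\lambda_j^*$ in every area $j$ that has a margin.

The proof is in Appendix A. The existence of an equilibrium will follow from Theorem 3.

### E. Asymptotic stability

The last assumption concerns the initial state.

**A3:** $w(0)\in S$.

**Lemma 2.** Under A3, $w(t)\in S$ for all $t\ge0$.

We can now state the main result. The choice $\gamma^g_j=1/T^g_j$, $\gamma^l_j=1/T^l_j$ gives [1, Theorem 4].

**Theorem 3.** Under A1, A2 and A3, and for any positive gains, the solution $w(t)$ of (5) is bounded on $t\ge 0$ and converges to an equilibrium $w^*$ that is optimal for PBO. If every area has a margin, then (5) has exactly one equilibrium.

Both results are proved in Appendix B. Let

$$r_i:=q_i-\gamma_iz_i-v_i$$

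be the part of the command that the saturation removes. The proof uses the function $W:=W_0+\sum_ig_i$, where

$$W_0:=\frac12\Big(\dot{\tilde\theta}^TB\dot{\tilde\theta}+\dot\omega^TM\dot\omega+\Delta^T\Gamma\Delta\Big),\qquad g_i:=\frac{(\gamma_iz_i)^2-r_i^2}{2\gamma_iT_i}. \tag{7}$$

The dotted quantities stand for their values under (5), so $W$ is a function of the state. When $\gamma_i=1/T_i$, it equals the gap function of [9] that forms the first part of the Lyapunov function in [1].

A bound on $W$ controls $(\tilde\theta,\omega)$. To control $\lambda$ we use the shifted integrator

$$\xi_j:=\lambda_j/\gamma^\lambda_j+\sum_{i\in I_j}T_iq_i,\qquad\text{for which (5) gives}\qquad\dot\xi_j=\sum_{i\in I_j}v_i-p_j. \tag{8}$$

The shift removes the lag, so that $\xi_j$ integrates the saturated commands themselves. Coordinate changes of this kind are familiar from control with bounded inputs, e.g. [14].

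**Remark 1** (Lyapunov stability). Suppose A1 holds and every area has a margin. By (7) and (B.2) below, $W$ is positive on $S\setminus\{w^*\}$ and zero at $w^*$. Since $W$ is continuous and nonincreasing along solutions in $S$, the equilibrium is also Lyapunov stable relative to $S$.

**Remark 2** (Loop flows). One may allow any $\tilde\theta(0)\in\mathbb R^m=\operatorname{range}(C^T)\oplus\ker(CB)$. The component in $\ker(CB)$ is constant and enters no right-hand side of (5). The results apply after it is subtracted.

## IV. Case Studies

The following examples are computed directly from (6) and play no part in the proofs.

### A. A four-area system

The test system of [1] has $\alpha=(2,2.5,1.5,3)$, $\beta=(2.5,4,2.5,3)$ and $p=(90,90,90,120)$ MW. Its controllable loads are scheduled at their upper limits, so $\overline P^l_j=0$, which our form of A1 permits. Every area has a margin, and no limit is active at the solution of (6). Hence $P^{g*}_j=\beta_jp_j/(\alpha_j+\beta_j)$, and

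$$P^{g*}\approx(50,\ 55.4,\ 56.25,\ 60),\qquad P^{l*}\approx-(40,\ 34.6,\ 33.75,\ 60)\quad\text{MW}.$$

After the scheduled values are added, these agree with the simulated equilibrium in [1] to within 0.5 MW.

### B. An area without margin

Let $p_j=\sum_{i\in I_j}\overline q_i$. Then every $\lambda^*_j\le-\max_{i\in I_j}a_i\overline q_i$ solves (6), so uniqueness fails without a margin. If $p_j$ is any larger, Lemma 2 bounds $\dot\lambda_j$ above by a negative constant, and $\lambda_j\to-\infty$. Thus A2 cannot be omitted from Theorem 3.

## V. Conclusion

We have proved the convergence theorem of [1] under A1–A3 and for all positive gains. The gap function alone accounts for the coupling through the network, and the remaining questions about the integrators are one-dimensional. This reduction depends on each integrator being local to its area. We make no claim about the network balance controller of [2], whose integrators are coupled.

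## Appendix A: Proof of Theorem 1

One fact about the network is used in both appendices.

**Lemma A.1.** The linear map $(\tilde\theta,\omega)\mapsto(C^T\omega,\ D\omega+CB\tilde\theta)$ is injective on $\operatorname{range}(C^T)\times\mathbb R^{n+1}$.

*Proof.* Suppose both components vanish, with $\tilde\theta=C^T\theta$. Multiplying the second by $\omega^T$ gives $\omega^TD\omega=0$, so $\omega=0$. Multiplying it by $\theta^T$ then gives $\tilde\theta^TB\tilde\theta=0$, so $\tilde\theta=0$. ∎

*Proof of Theorem 1.*

1) By Lemma A.1, the derivatives in (5a) vanish exactly when $\Delta=0$, $\omega=0$ and $\tilde\theta=0$. The derivative in (5b) vanishes exactly when $q_i$ lies in its range, $z_i\ge0$ unless $q_i=\overline q_i$, and $z_i\le0$ unless $q_i=\underline q_i$. For $\omega=0$, this says that $q_i$ minimizes $\frac12a_is^2+\lambda_js$ over $s\in[\underline q_i,\overline q_i]$, that is, $q_i=[-\lambda_j/a_i]_i$.

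2) An equilibrium is feasible for PBO by part 1, (1c) and (1d). With multipliers $(\lambda^*,0)$, the Lagrangian is

$$\sum_j\sum_{i\in I_j}\Big(\tfrac12a_iq_i^2+\lambda_j^*q_i\Big)+\tfrac12\omega^TD\omega-p^T\lambda^*.$$

The equilibrium minimizes it term by term subject to (2). Since the Lagrangian equals the cost at every feasible point, the equilibrium is optimal. The dual value at $(\lambda^*,0)$ equals this optimal cost, so the multipliers are optimal too.

3) By (6), $\lambda_j$ determines the injections in area $j$. Suppose two equilibria have $\lambda_j<\lambda_j'$. The two functions $s\mapsto[-s/a_i]_i$, $i\in I_j$, are nonincreasing, and their sum is $p_j$ at both ends of $[\lambda_j,\lambda_j']$. Each is therefore constant on this interval, so the injections agree.

Now pick $s\ne0$ in $(\lambda_j,\lambda_j')$. Both functions are constant near $s$, so $-s/a_i\notin(\underline q_i,\overline q_i)$ for both units. By A1, both are at their upper limits if $s<0$, and both are at their lower limits if $s>0$. In either case area $j$ has no margin. ∎

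## Appendix B: Proofs of Lemma 2 and Theorem 3

*Proof of Lemma 2.* As in [1], we integrate the lag (5b):

$$q_i(t)=e^{-t/T_i}q_i(0)+\int_0^t\frac{e^{-(t-s)/T_i}}{T_i}\,v_i(s)\,ds.$$

This is a weighted average of points of $[\underline q_i,\overline q_i]$. ∎

Theorem 3 rests on two lemmas.

**Lemma B.1.** Along any solution in $S$, we have $W\ge W_0\ge0$ and

$$\dot W\le-\dot\omega^TD\dot\omega-\sum_ia_i\dot q_i^2 .$$

*Proof.* Fix a unit and drop its index. We have

$$\gamma z+r=-T\dot q,\qquad r\dot q\ge0. \tag{B.1}$$

The identity is (5b). For the inequality, $r>0$ forces $v=\overline q\ge q$, and $r<0$ forces $v=\underline q\le q$. Substituting (B.1) in (7) gives

$$g=\frac{T\dot q^2+2r\dot q}{2\gamma}\ge\frac{T\dot q^2}{2\gamma}, \tag{B.2}$$

so $W\ge W_0\ge 0$.

The function $s\mapsto(s-[s])^2=(s-\overline q)_+^2+(\underline q-s)_+^2$ is continuously differentiable, with derivative $2(s-[s])$. Its value at $s=q-\gamma z$ is $r^2$. Hence, by (B.1),

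$$\gamma T\dot g=\gamma^2z\dot z-r(\dot q-\gamma\dot z)=-\gamma T\dot q\dot z-r\dot q\le-\gamma T\dot q\dot z.$$

Divide by $\gamma T$ and sum over the units, using $\dot z_i=a_i\dot q_i+\dot\omega_j+\dot\lambda_j$:

$$\sum_i\dot g_i\le-\sum_ia_i\dot q_i^2-(\dot\omega+\dot\lambda)^T\dot\Delta .$$

Differentiating the linear equations (5a) gives

$$\dot W_0=\dot{\tilde\theta}^TBC^T\dot\omega+\dot\omega^T\big(\dot\Delta-D\dot\omega-CB\dot{\tilde\theta}\big)+\dot\lambda^T\dot\Delta=-\dot\omega^TD\dot\omega+(\dot\omega+\dot\lambda)^T\dot\Delta .$$

Adding the last two displays completes the proof. ∎

**Lemma B.2.** Under A2 and A3, $w(t)$ is bounded on $t\ge0$.

*Proof.* Lemma 2 bounds $q$ and $\Delta$. Lemma B.1 gives $W_0(w(t))\le W(w(0))$, which bounds $C^T\omega$ and $\dot\omega$. Then $D\omega+CB\tilde\theta=\Delta-M\dot\omega$ is bounded as well, and Lemma A.1 bounds $(\tilde\theta,\omega)$.

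It remains to bound $\lambda_j$, or equivalently $\xi_j$ in (8). For $i\in I_j$, the unsaturated command $q_i-\gamma_iz_i$ equals $-\gamma_i\gamma_j^\lambda\xi_j$ plus a bounded function of time. By (8) and A2, there is therefore a constant $c>0$ such that

$$\xi_j\ge c\ \Longrightarrow\ \dot\xi_j=\sum_{i\in I_j}\underline q_i-p_j\le0,\qquad\quad\xi_j\le-c\ \Longrightarrow\ \dot\xi_j=\sum_{i\in I_j}\overline q_i-p_j\ge0 .$$

Thus $|\xi_j(t)|\le\max\{c,|\xi_j(0)|\}$. ∎

*Proof of Theorem 3.* We use LaSalle's argument. A bounded solution of a locally Lipschitz autonomous system approaches its positive limit set, which is nonempty, compact and invariant [15, Lemma 4.1]. By Lemma B.2 this applies to $w(t)$. Let $\Omega\subseteq S$ be its limit set.

By Lemma B.1, $W(w(t))$ converges, so the continuous function $W$ is constant on $\Omega$. The same lemma then shows that $\omega$ and $q$ are constant along every solution in $\Omega$. By (5a), $\tilde\theta$ and $\lambda$ are affine in $t$ along such a solution. They are bounded, hence constant. So $\Omega$ consists of equilibria.

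By Theorem 1, all points of $\Omega$ share the same $(\tilde\theta,\omega,q)$, and the same $\lambda_j$ in every area with a margin. These coordinates of $w(t)$ therefore converge. In an area without a margin, $p_j$ equals $\sum_{i\in I_j}\overline q_i$ or $\sum_{i\in I_j}\underline q_i$, so $\Delta_j(t)$ never changes sign by Lemma 2. Then $\lambda_j(t)$ is monotone and bounded, and it converges too.

Hence $w(t)$ tends to an equilibrium $w^*\in\Omega$. By Theorem 1, $w^*$ is optimal, and it is the only equilibrium when every area has a margin. ∎
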